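# Epi-Convergence of Lossy Likelihoods Without a Density Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lossy likelihood of a distribution $Q_\theta$ is the mass $Q_\theta(B(X_1^n,D))$ that it gives to a distortion ball around the data. Harrison (2003) proved almost sure epi-convergence of

$$-\frac1n\log Q_\theta(B(X_1^n,D))$$

for $\psi_+$-mixing families, assuming that the pointwise limit is already known on a suitably dense set of parameters. We weaken the mixing condition, and we remove the density assumption for a class that includes $\psi$-mixing, hidden Markov and stationary Gaussian families, with no bound or moment condition on the distortion. For this class the epi-limit exists at all but countably many $D$, and the epi-lim inf is identified at every $D$. For bounded distortion we also determine exactly which one-sided mixing rates make the density assumption redundant.

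## 1 Introduction

Let $(X_n)_{n\ge1}$ be a stationary ergodic source and let $\{Q_\theta\}_{\theta\in\Theta}$ be distributions for its reproduction. A random codebook drawn from $Q_\theta$ describes $X_1^n$ within distortion $D$ at a rate of about

$$L_n(\theta,D):=-\frac1n\log Q_\theta(B(X_1^n,D)),$$

where $B(X_1^n,D)$ is the set of acceptable reproductions. Fitting a codebook to data means minimizing $L_n$ over $\theta$, and the mode of convergence suited to minimization is epi-convergence [1]. For functions $f_n$ on a metric space, put

$$\operatorname*{epi\text{-}lim\,inf}_{n\to\infty}f_n(\theta):=\sup_{V\ni\theta}\,\liminf_{n\to\infty}\,\inf_Vf_n,$$

where $V$ runs over open sets. The epi-lim sup is defined in the same way. When the two agree, their value is the epi-limit.

The main theorem of Harrison (2003) [10, Theorem 2.1] concerns stationary families that are locally uniformly $\psi_+$-mixing. It bounds the epi-lim inf of $L_n$ from below by a deterministic function $\Lambda^*$, almost surely (a.s.). It gives epi-convergence under a further *density hypothesis*: in every set $\{\theta:\Lambda^*(\theta,D)<r\}$, the parameters with $L_n(\theta,D)\to\Lambda^*(\theta,D)$ a.s. are dense. Thus the upper bound has to be supplied from elsewhere.

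The pointwise limit is known as the generalized asymptotic equipartition property (AEP). For bounded distortion, Chi (2001) [5] proved it under $\psi^\pm$-mixing. Chi (2001) [6] and Dembo and Kontoyiannis (2002) [8] extended this to condition (S) of Bryc and Dembo [4]. These results omit the level $D_{\min}$ at which the rate becomes finite. Harrison (2008) [11] treats unbounded distortion and $D_{\min}$, but needs two-sided mixing with no gap between past and future. This excludes a Markov chain with even one forbidden transition, and [11] describes the extension of its boundary analysis as apparently difficult. The epi-convergence arguments of Harrison and Kontoyiannis (2008) [12] concern memoryless families.

We improve on these results in three ways.

1. Theorem 2.1 proves epi-convergence from conditions on the family, with no pointwise limit assumed. Its mixing condition is weaker than that of [10]. It admits Gaussian ARMA models and finite state hidden Markov models, including reducible and periodic ones.
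2. Theorem 2.2 proves the generalized AEP for arbitrary distortion under $\psi^\pm$-mixing with any gap, and for limits of such processes. It identifies the lim inf at $D_{\min}$ under one-sided mixing alone.
3. Theorem 2.3 gives a necessary and sufficient condition on a one-sided mixing rate for the density hypothesis to be redundant. In particular, the hypothesis cannot simply be deleted from [10], even under exponentially fast mixing on three letters.

Section 2 has the statements, examples and an application. The proofs follow in Sections 3–5.

## 2 Main Results

The alphabets $(S,\mathcal S)$ and $(T,\mathcal T)$ are standard Borel spaces. The source is stationary and ergodic with complete distribution $P$. The distortion $\rho:S\times T\to[0,\infty)$ is measurable, and $\Theta$ is a separable metric space. Each $Q_\theta$ is the law of a sequence $(Y_n)_{n\ge1}$ in $T$, not necessarily stationary, with expectation $E_\theta$. For $A\in\mathcal T^n$ we write $Q_\theta(A)$ for $Q_\theta(Y_1^n\in A)$. Set

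$$Z_n:=\sum_{k=1}^n\rho(x_k,y_k),\qquad B(x_1^n,D):=\{y_1^n:Z_n\le nD\},$$

$$\Lambda(\theta,\lambda):=\limsup_{n\to\infty}\frac1nE_P\log E_\theta e^{\lambda Z_n},\qquad\Lambda^*(\theta,D):=\sup_{\lambda\le0}\,[\lambda D-\Lambda(\theta,\lambda)],$$

$$D_{\min}(\theta):=\inf\{D:\Lambda^*(\theta,D)<\infty\}.$$

The function $\Lambda^*(\theta,\cdot)$ is nonnegative, convex, nonincreasing and lower semicontinuous (l.sc.), and it is infinite for $D<0$. Call $D$ a *linear point* for $\theta$ if it is interior to an interval on which this function is finite, affine and strictly decreasing.

We make two standing assumptions. The first is

$$\theta\mapsto E_\theta e^{\lambda Z_n}\text{ is continuous for all }n,\ x_1^n\text{ and }\lambda<0.\tag{2.1}$$

For the second, call intervals of integers *$d$-separated* if at least $d$ sites lie between any two of them. We assume that for each $\theta$ and $\eta\in(0,1)$ there are a neighborhood $U$ of $\theta$, a constant $C\ge1$ and an integer $d\ge1$ such that

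$$E_{\theta'}\prod_{j=1}^kf_j(Y_{I_j})\le C^ke^{\eta n}\prod_{j=1}^k\Big[E_{\theta'}f_j\big(Y_1^{|I_j|}\big)\Big]^{1-\eta}\tag{2.2}$$

for all $\theta'\in U$, all $n$, all $d$-separated intervals $I_1,\dots,I_k\subset[1,n]$ and all measurable $f_j$ with values in $[0,1]$.

Either continuity assumption of [10] implies (2.1). The mixing assumptions of [10] imply (2.2), even with $\eta=0$. The exponent $1-\eta$ is in the spirit of hypermixing [7].

For the upper bound we need to join two long strings. A stationary $Q$ is *$\psi^\pm$-mixing* if, for some $C,d\ge1$,

$$C^{-1}Q(A)Q(A')\le Q(A\times T^d\times A')\le CQ(A)Q(A')\tag{2.3}$$

for all $l,m\ge1$, $A\in\mathcal T^l$ and $A'\in\mathcal T^m$. We call a distribution $Q$ *linked* if it satisfies one of the following conditions.

**(L1)** For every $\eta\in(0,1)$ there is a $\psi^\pm$-mixing $Q'$ such that, for all large $n$ and all $A\in\mathcal T^n$,
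$$e^{-\eta n}Q'(A)\le Q(A)\le e^{\eta n}Q'(A)^{1-\eta}.$$

**(L2)** We have $\rho(x,y)\le\bar\rho(x)$ with $E_P\bar\rho(X_1)<\infty$. Also, for every $\eta\in(0,1)$ there are integers $m\ge1/\eta$ and $0\le g\le\eta m$ such that
$$Q(A\times T^g\times A')\ge e^{-\eta m}Q(A)Q(A')$$
whenever $l\ge1$, $A\in\mathcal T^l$, $A'\in\mathcal T^m$ and $Q(A')\ge e^{-m/\eta}$.

Condition (L1) involves neither the source nor the distortion.

The *family* is linked if, for every $\theta$ and $\eta>0$, there is a $\theta'$ within distance $\eta$ of $\theta$ such that $Q_{\theta'}$ is linked and $Q_{\theta'}(A)\ge e^{-\eta n}Q_\theta(A)$ for all $n$ and $A\in\mathcal T^n$. This holds in particular when every $Q_\theta$ is linked.

**Theorem 2.1.** *$\Lambda^*$ is l.sc. on $\Theta\times\mathbb R$. There is a nonrandom, at most countable set $\mathcal D\subset(0,\infty)$ such that the following statements hold with probability one.*

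*(a) For all $\theta$ and all $D$,*
$$\operatorname*{epi\text{-}lim\,inf}_{n\to\infty}L_n(\theta,D)\ge\Lambda^*(\theta,D).\tag{2.4}$$

*(b) For all $\theta$ and all $D\notin\mathcal D$ that are not linear points for $\theta$,*
$$\operatorname*{epi\text{-}lim}_{n\to\infty}L_n(\theta,D)=\Lambda^*(\theta,D).\tag{2.5}$$

*(c) If the family is linked, then (2.4) is an equality for all $\theta$ and all $D$, and (2.5) holds for all $\theta$ and all $D\notin\mathcal D$. In this case one can take $\mathcal D\subset\{D_{\min}(\theta):\theta\in\Theta\}$.*

The epi-limits are taken in $\theta$, and one null set serves for all $\theta$ and $D$. If the density hypothesis happens to be known at some $D$, then (a) and the argument of [10, Section 3.2], which uses no mixing, give (2.5) there. So the theorem of [10] is recovered under weaker assumptions.

The upper bounds rest on the following pointwise result.

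**Theorem 2.2.** *Fix $\theta$ and $D$.*

*(a) Suppose that $Q_\theta$ is linked or that $D$ is not a linear point for $\theta$. Then a.s. $\limsup_nL_n(\theta,D')\le\Lambda^*(\theta,D)$ for every $D'>D$.*

*(b) $L_n(\theta,0)\to\Lambda^*(\theta,0)$ a.s. If $D=D_{\min}(\theta)$, then $\liminf_nL_n(\theta,D)=\Lambda^*(\theta,D)$ a.s.*

*(c) If $Q_\theta$ is linked and $D\ne D_{\min}(\theta)$, then $L_n(\theta,D)\to\Lambda^*(\theta,D)$ a.s.*

Even for memoryless $Q_\theta$, the lim inf in (b) need not be a limit [11]. We do not characterize when it is one.

### 2.1 One-sided mixing rates

Let $(\varepsilon_g)_{g\ge1}$ be nonnegative real numbers. Say that a stationary $Q$ *has rate* $(\varepsilon_g)$ if

$$Q(A\times T^g\times A')\le(1+\varepsilon_g)Q(A)Q(A')\tag{2.6}$$

for all $g,l,m\ge1$, $A\in\mathcal T^l$ and $A'\in\mathcal T^m$. A family whose members have a common rate satisfies all the mixing assumptions of [10].

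**Theorem 2.3.** *The following are equivalent.*

*(i) $\inf_g\varepsilon_g^{1/g}=0$.*

*(ii) For every source, every bounded $\rho$, and every family that satisfies (2.1) and whose members have rate $(\varepsilon_g)$, the functions $L_n(\cdot,D)$ epi-converge a.s. for all but countably many $D$.*

*Under (i) every such family is linked, so the limit is $\Lambda^*$. If (i) fails, there is a $Q$ on $\{0,1,2\}^{\mathbb N}$ with rate $(\varepsilon_g)$ for which, with $\rho(x,y)=2-y$, the sequence $L_n(D)$ has no limit for any $D\in[1/3,2/3]$.*

Sufficiency is close to the large deviation theorem of Bryc (1992) [3] for rapidly $\phi$-mixing sequences. The main point is necessity. Bryc and Dembo [4, Example 1] give an exponentially $\phi$-mixing chain without a large deviation principle. Our example is finite valued and obeys the stronger bound (2.6).

### 2.2 Examples

#### 2.2.1 Example: $\psi$-mixing families, unbounded distortion

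Keep the standing assumptions of [10] and suppose that each $Q_\theta$ is $\psi$-mixing, or only $\psi^\pm$-mixing. Then (L1) holds with $Q'=Q_\theta$, and Theorem 2.1(c) applies. The corresponding example in [10] needs $\rho$ to be bounded.

#### 2.2.2 Example: stationary Gaussian families

Let $\theta=(\mu,f)$ range over any set of means and continuous, strictly positive spectral densities, with the uniform metric on $f$. Let $Q_\theta$ be the corresponding Gaussian law. Such a law is $\psi_+$-mixing only if it is finitely dependent, because a correlated normal pair has an unbounded density relative to the product of its marginals. We show that Theorem 2.1(c) nevertheless applies, for every $\rho$. Approximation by finitely dependent Gaussian processes is a classical device [9].

The marginals are continuous in total variation, so (2.1) holds. Let $G,G'$ be nondegenerate Gaussian laws on $\mathbb R^n$ with the same mean and with covariances $\Sigma\le\Sigma'\le(1+\delta)\Sigma$. Simultaneous diagonalization and Hölder's inequality give

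$$G\le(1+\delta)^{n/2}G',\qquad E_{G'}F\le\kappa^n(E_GF)^{1-\eta}\quad(0\le F\le1).\tag{2.7}$$

Here $\kappa$ is the largest $L^{1/\eta}(N(0,1))$ norm of $dN(0,s)/dN(0,1)$ over $s\in[1,1+\delta]$. For fixed $\eta$, we have $\kappa\to1$ as $\delta\to0$.

Choose an even trigonometric polynomial $h$, of degree at most $d$, with $f'\le h\le(1+\delta)f'$ for all $f'$ near $f$. The covariance matrices are ordered in the same way, and under $h$ the $d$-separated blocks are independent. Apply the first inequality of (2.7) on $[1,n]$ and the second on each block. For small $\delta$ this gives (2.2). Choosing instead $h\le f\le(1+\delta)h$ gives (L1).

Now take $\rho(x,y)=(x-y)^2$ and $E_PX_1^2<\infty$. For $D>0$ the ball has volume at least $e^{-cn}$, and the Gaussian density on it is at least $\exp\{-c(n+\sum_{k\le n}x_k^2)\}$, for some $c=c(\theta,D)$. By (2.4), $D_{\min}\equiv0$. Hence $\mathcal D=\emptyset$, and (2.5) holds for every $D$.

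#### 2.2.3 Example: hidden Markov models

Fix a primitive stochastic matrix $p_0$ on $s$ states. Let $\theta=(p,\beta)$, where $p$ ranges over all stochastic matrices that vanish wherever $p_0$ does. The hidden chain starts uniformly, and state $i$ emits from a law $q_{\beta,i}$. Assume that $\int e^{\lambda\rho(x,y)}q_{\beta,i}(dy)$ is continuous in $\beta$ for all $x$, $i$ and $\lambda<0$. This gives (2.1).

Any conditional law of a hidden state is at most $s$ times the uniform law, so (2.2) holds with $C=s$. If $p$ is primitive, then $Q_\theta$ is within constant factors of its stationary version, which satisfies (2.3). So (L1) holds. For general $p$, the matrix $(1-\epsilon)p+\epsilon p_0$ is primitive, and its $n$th marginal dominates $(1-\epsilon)^n$ times that of $p$. The family is therefore linked.

Taking $p_0>0$ and observing the state directly gives the family of all finite Markov chains. The lower semicontinuity of $\Lambda^*$ for this family was left open in [10, Section 2.3.1]. It follows from Theorem 2.1, so the l.sc. envelope used there is unnecessary.

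#### 2.2.4 Example: any countable exceptional set

Let $\Theta\subset(0,\infty)$ be countable, with the discrete metric. Let $Q_\theta$ be the point mass at $(\theta,\theta,\dots)$, let $\rho(x,y)=xy$, and let the source be i.i.d. uniform on $\{0,2\}$. Every $Q_\theta$ is linked. At $D=\theta$, the value of $L_n(\theta,D)$ is $0$ if $\sum_{k\le n}X_k\le n$ and $\infty$ otherwise. Both occur infinitely often a.s. Thus $\mathcal D$ must contain $\Theta$, and countability is the most that can be asserted about it.

### 2.3 Application: maximum lossy likelihood

Let the family be linked and let $\Theta$ be compact. Theorem 2.1 and the basic property of epi-limits [1] give, a.s. and for all $D\notin\mathcal D$,

$$\inf_\theta L_n(\theta,D)\to\min_\theta\Lambda^*(\theta,D).$$

Moreover, if $L_n(\hat\theta_n,D)\le\inf_\theta L_n(\theta,D)+o(1)$, then every cluster point of $(\hat\theta_n)$ minimizes $\Lambda^*(\cdot,D)$. In particular, maximum lossy likelihood is strongly consistent for the families of Examples 2.2.1–2.2.3 whenever $\Theta$ is compact and $D\notin\mathcal D$, for every stationary ergodic source.

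## 3 Proof of Theorem 2.1

For $\lambda\in[-\infty,0)$ put $u_n(\theta,\lambda):=-\log E_\theta e^{\lambda Z_n}\ge0$, where $e^{-\infty\cdot Z}:=\mathbf 1\{Z=0\}$. This is a function of $x_1^n$. For an interval $I$, we write $u_I$, $L_I$ and $Z_I$ for $u_{|I|}$, $L_{|I|}$ and $Z_{|I|}$ evaluated at the coordinates in $I$. Fixed arguments are suppressed.

Let $\eta,U,C,d$ be as in (2.2). Since $\rho\ge0$, for every parameter in $U$ and all $d$-separated intervals $I_1,\dots,I_k$ inside an interval $J$,

$$u_J\ge(1-\eta)\sum_ju_{I_j}-k\log C-\eta|J|.\tag{3.1}$$

Group the subintervals of length $m$ by their left endpoint modulo $m+d$. Averaging (3.1) over the groups gives

$$u_J\ge\frac{1-\eta}{m+d}\sum_{I\subset J,\ |I|=m}u_I-\Big(\eta+\frac{\log C}m\Big)|J|.\tag{3.2}$$

We will twice use a *greedy selection*. Given intervals with $N$ distinct left endpoints, keep the leftmost one, discard those that start in it or in the next $d$ sites, and repeat. The intervals kept are $d$-separated and satisfy $\sum_j(|I_j|+d)\ge N$.

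### 3.1 Proof: Lower bound

The factor $1-\eta$ prevents a direct appeal to the subadditive ergodic theorem. We adapt Steele's proof of that theorem [17]; see [15] for another version with gaps.

**Lemma 3.1.** *For fixed $\theta$ and $\lambda\in[-\infty,0)$, the limit $u:=\lim_nE_Pu_n/n$ exists in $[0,\infty]$, and $u_n/n\to u$ a.s.*

*Proof.* Put $\bar u:=\limsup_nu_n/n$. Apply (3.1) to $[2,n]\subset[1,n]$ and let $\eta\downarrow0$. This shows that shifting the source cannot increase $\bar u$. By ergodicity, $\bar u$ is a.s. constant.

Suppose $0\le v<\bar u$, and fix $\eta$ and $m_0$. For large $m_1$, with probability greater than $1-\eta$ some $m\in[m_0,m_1]$ has $u_m\ge mv$. So a.s., for large $n$, at least $(1-\eta)n$ sites start an interval $I\subset[1,n]$ with $|I|\ge m_0$ and $u_I\ge v|I|$. Greedy selection and (3.1) give

$$\liminf_n\frac{u_n}n\ge(1-\eta)\Big(1-\eta-\frac d{m_0}\Big)v-\frac{\log C}{m_0}-\eta.$$

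Let $m_0\to\infty$, then $\eta\downarrow0$, then $v\uparrow\bar u$. We obtain $u_n/n\to\bar u$ a.s., which is trivially true also when $\bar u=0$.

Fatou's lemma gives $\bar u\le\liminf_mE_Pu_m/m$. By (3.2) and the ergodic theorem,

$$\bar u\ge\frac{1-\eta}{m+d}E_Pu_m-\eta-\frac{\log C}m.\tag{3.3}$$

Hence $\bar u\ge\limsup_mE_Pu_m/m$. □

For finite $\lambda$ we thus have $u=-\Lambda$. This function is nonnegative, concave and nonincreasing in $\lambda$. Consequently $\Lambda^*(\theta,D)$ is the supremum of $\lambda D+u(\theta,\lambda)$ over rational $\lambda<0$.

Let $\mathcal V$ be a countable base of nonempty open sets of $\Theta$, and put $u_m^V:=\inf_{\theta'\in V}u_m(\theta',\lambda)$. Outside one null set, the ergodic theorem holds for $u_m^V$ for all $V\in\mathcal V$, all $m$ and all rational $\lambda<0$.

Fix a source sequence outside this set, and take any $\theta$ and $\eta$. For $V\in\mathcal V$ with $\theta\in V\subset U$, (3.2) gives

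$$\liminf_n\frac{u_n^V}n\ge\frac{1-\eta}{m+d}E_Pu_m^V-\eta-\frac{\log C}m.$$

Taking expectations in (3.2) shows that the right side is also a lower bound for $\inf_Vu(\cdot,\lambda)$. As $V$ shrinks to $\theta$, (2.1) and monotone convergence give $E_Pu_m^V\uparrow E_Pu_m(\theta,\lambda)$. Letting $m\to\infty$ and then $\eta\downarrow0$, we find that $u(\cdot,\lambda)$ is l.sc. and that

$$\operatorname*{epi\text{-}lim\,inf}_{n\to\infty}\frac{u_n(\theta,\lambda)}n\ge u(\theta,\lambda).$$

So $\Lambda^*$ is jointly l.sc., being a supremum of l.sc. functions. Chebyshev's inequality gives $L_n(\theta',D)\ge\lambda D+u_n(\theta',\lambda)/n$ for all $\theta'$ and $D$. Taking the supremum over rational $\lambda$ proves (a).

### 3.2 Proof: Upper bound

Here we use Theorem 2.2, whose proof does not depend on this subsection. Call $(\theta,t)$ *regular* if $Q_\theta$ is linked or $t$ is not a linear point for $\theta$. For $V\in\mathcal V$ define

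$$r_V(D):=\inf\{\Lambda^*(\theta,t):\theta\in V,\ t<D,\ (\theta,t)\text{ regular}\}.$$

For each $V$ and each rational $q$, apply Theorem 2.2(a) to a sequence of pairs that approaches the infimum $r_V(q)$. Since $L_n$ is nonincreasing in $D$ and $r_V(D)=\inf_{q<D}r_V(q)$, we get a.s.

$$\limsup_n\inf_VL_n(\cdot,D)\le r_V(D)\qquad\text{for all }V\in\mathcal V\text{ and all }D.\tag{3.4}$$

Each $r_V$ is monotone. Therefore

$$\mathcal D:=\{D>0:r_V(D)\ne r_V(D+)\text{ for some }V\in\mathcal V\}$$

is at most countable.

If $(\theta,D)$ is regular and $\theta\in V$, then $r_V(D+)\le\Lambda^*(\theta,D)$. With (3.4) and (a), this proves (b) for $D>0$. For $D<0$ both sides of (2.5) are infinite. For $D=0$, apply Theorem 2.2(b) along a sequence approaching $\inf_V\Lambda^*(\cdot,0)$, for each $V$. This completes (b).

Now let the family be linked. The domination in the definition gives $\Lambda^*(\theta',D)\le\Lambda^*(\theta,D)+\eta$. So $\inf_V\Lambda^*(\cdot,D)$ is unchanged if it is restricted to linked parameters. Hence $r_V(D+)\le\inf_V\Lambda^*(\cdot,D)$, and (2.5) holds for all $\theta$ when $D\notin\mathcal D$.

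If $D$ is not a value of $D_{\min}$, then every $\Lambda^*(\theta,\cdot)$ is continuous at $D$. In that case $r_V(D)\le\inf_V\Lambda^*(\cdot,D)$ directly, and $D$ can be removed from $\mathcal D$.

Finally, for each $D\in\mathcal D$ and $V\in\mathcal V$, choose linked parameters approaching $\inf_V\Lambda^*(\cdot,D)$. Applying Theorem 2.2(b,c) to these countably many pairs gives $\liminf_n\inf_VL_n(\cdot,D)\le\inf_V\Lambda^*(\cdot,D)$ a.s. So (2.4) is an equality on $\mathcal D$ as well. □

## 4 Proof of Theorem 2.2

We drop $\theta$ from the notation. By (2.4), a.s. $\liminf_nL_n(t)\ge\Lambda^*(t)$ for all $t$, so only upper bounds are needed. Part (c) follows from (a), because $\Lambda^*$ is continuous on $(D_{\min},\infty)$ and infinite below $D_{\min}$.

For $D=0$, Lemma 3.1 gives $L_n(0)\to u(-\infty)$ a.s. In (3.3), let $\lambda\downarrow-\infty$ by monotone convergence, then $m\to\infty$, then $\eta\downarrow0$. The result is $\Lambda^*(0)\ge u(-\infty)$, which proves the first claim of (b).

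From now on we may assume $\Lambda^*(D)<\infty$. Then $u$ is finite, and hence continuous, on $(-\infty,0)$.

### 4.1 Proof: Points that are not linear

**Lemma 4.1.** *Fix a finite $\lambda<0$ and $\epsilon>0$. There is a nonrandom $c$ such that a.s., for all large $n$, every family of disjoint intervals $I_1,\dots,I_k\subset[1,n]$ satisfies*

$$\sum_ju_{I_j}\ge u\sum_j|I_j|-\epsilon n-ck.\tag{4.1}$$

*Also, $\max_J\big|u_J-u|J|\big|=o(n)$ a.s., where $J$ runs over the subintervals of $[1,n]$.*

*Proof.* For $|I|=m$ put $\Delta_I:=(mu-u_I)^+$. By Lemma 3.1 and bounded convergence, $E_P\Delta_{[1,m]}/m\to0$. Inequality (3.2) gives

$$u_J\ge\frac{(1-\eta)m}{m+d}\,u\,(|J|-m)-\frac1m\sum_{I\subset J,\ |I|=m}\Delta_I-\Big(\eta+\frac{\log C}m\Big)|J|.$$

Take $\eta$ small and then $m$ large. Sum over $J=I_1,\dots,I_k$ and apply the ergodic theorem to $\Delta$. This gives (4.1) with $c=mu$.

The case $k=1$ is the lower half of the second claim. For the upper half, remove $J$ and $d$ sites on each side of it from $[1,n]$. At most two intervals remain. Apply (3.1) to $J$ and these intervals, and bound their terms by (4.1). Since $u_n=un+o(n)$, we get, uniformly in $J$,

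$$(1-\eta)(u_J-u|J|)\le(\eta u+\eta+\epsilon)n+o(n).$$

Both $\eta$ and $\epsilon$ are arbitrary. □

The second claim holds a.s. for all rational $\lambda<0$, and then for all $\lambda<0$ by monotonicity and continuity. Lemma A.1(b) in the Appendix now shows the following. If $t$ is not a linear point, then a.s.

$$\limsup_nL_{J_n}(t')\le\Lambda^*(t)\qquad\text{for all }t'>t,\tag{4.2}$$

for any intervals $J_n\subset[1,n]$ with $\liminf_n|J_n|/n>0$. This proves (a) when $D$ is not a linear point.

### 4.2 Proof: Linear points

Let $D$ be a linear point, and let $[D_1,D_2]$ be the maximal interval around it on which $\Lambda^*$ is affine. This interval is bounded, and its endpoints are not linear points. Put $R_i:=\Lambda^*(D_i)$ and $R:=\Lambda^*(D)$. For some $\alpha\in(0,1)$,

$$D=\alpha D_1+(1-\alpha)D_2,\qquad R=\alpha R_1+(1-\alpha)R_2.$$

We reproduce a fraction $\alpha$ of the source at level $D_1$ and the rest at level $D_2$.

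**The $\psi^\pm$-mixing case.** Let $C,d$ be as in (2.3). Conditioning on the two parts may force a very large distortion in the gap between them. We avoid this by choosing the position of the gap.

Fix $0<\epsilon<\alpha$, and put $l_0:=\lceil(\alpha-\epsilon)n\rceil$ and $l_1:=\lfloor\alpha n\rfloor$. For $l_0\le l\le l_1$ define

$$A_l:=\{Z_{[1,l]}\le\alpha n(D_1+\epsilon)\},\qquad A'_l:=\{Z_{(l,n]}\le(1-\alpha+\epsilon)n(D_2+\epsilon)\}.$$

The events $A_l$ decrease with $l$, and the events $A'_l$ increase. Apply (4.2) on $[1,l_1]$ and on $(l_0,n]$. For large $n$ and all $l\in[l_0,l_1]$, we get

$$Q(A_l)\ge e^{-n(\alpha R_1+\epsilon)},\qquad Q(A'_l)\ge e^{-n((1-\alpha+\epsilon)R_2+\epsilon)}.\tag{4.3}$$

Both bounds are at least $e^{-Kn}$, where $K:=R_1+R_2+1$.

For $l_0+d\le l\le l_1-2d$, consider the nonnegative numbers

$$\tau_l:=\log\frac{Q(A_{l-d})\,Q(A'_{l+2d})}{Q(A_l)\,Q(A'_{l+d})}.$$

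Their sum telescopes and is at most $2dKn$. So at most $\epsilon n/4$ of them exceed $M:=8dK/\epsilon$.

Put $\kappa:=e^{-M}/(2C^3)$. Since $\rho$ is finite, there is an $H$ with $P\{Q(Z_d>H)>\kappa\}<\epsilon/4$. Let $G_l:=\{Z_{(l,l+d]}>H\}$. By the ergodic theorem, for large $n$ fewer than $\epsilon n/4$ sites $l\le n$ have $Q(G_l)>\kappa$.

There are $\epsilon n-O(1)$ candidates for $l$, so one of them has both $\tau_l\le M$ and $Q(G_l)\le\kappa$. For this $l$, the upper bound in (2.3) gives

$$Q(A_l\cap G_l\cap A'_{l+d})\le Q(A_{l-d}\cap G_l\cap A'_{l+2d})\le C^2\kappa e^MQ(A_l)Q(A'_{l+d}).$$

Subtracting this from the lower bound in (2.3) leaves

$$Q(A_l\cap G_l^c\cap A'_{l+d})\ge\frac1{2C}Q(A_l)Q(A'_{l+d}).$$

On the event on the left, $Z_n\le n(D+O(\epsilon))+H$. By (4.3), its probability is at least $e^{-n(R+O(\epsilon))}/(2C)$. Letting $\epsilon\downarrow0$ along a sequence proves (a).

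**The case (L1).** Fix $\eta$, and mark the quantities belonging to $Q'$ with a tilde. For large $n$,

$$(1-\eta)\tilde L_n-\eta\le L_n\le\tilde L_n+\eta.$$

Take $\lambda<0$ and a finite $v\le\tilde u(\lambda)$. By Chebyshev's inequality, the affine function $t\mapsto(1-\eta)(\lambda t+v)-\eta$ is a.s. below $\liminf_nL_n(t)$. By Lemma A.1(a), it is below $\Lambda^*$. Hence $(1-\eta)\tilde\Lambda^*(D)\le R+\eta$.

The previous case, applied to $Q'$, now gives a.s.

$$\limsup_nL_n(D')\le\eta+\frac{R+\eta}{1-\eta}\qquad(D'>D).$$

Let $\eta\downarrow0$ along a sequence.

**The case (L2).** We use blocking, as in [3, 4]. Fix $\epsilon\in(0,1)$. Call an interval $I$ *good* if $L_I(D_i+\epsilon)\le R_i+\epsilon$ for $i=1,2$. By (4.2), the probability that $[1,m]$ is good tends to one. Choose $\eta\le\epsilon$ so small that $1/\eta\ge R_1+\epsilon$ and that this probability exceeds $1-\epsilon$ for the $m$ supplied by (L2).

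A.s., for large $n$, at most $\epsilon n$ subintervals of $[1,n]$ of length $m$ fail to be good. Some residue class of left endpoints modulo $m+g$ contains at most $\epsilon n/(m+g)$ of them.

For the good intervals of this class, require $Z_I\le m(D_1+\epsilon)$ if $I\subset(g+1,\alpha n]$, and $Z_I\le m(D_2+\epsilon)$ if $I\subset(\alpha n,n]$. Applying (L2) from left to right, we find that all these requirements hold with probability at least $e^{-n(R+2\epsilon)-O(1)}$.

For large $n$, at most $3\epsilon n$ sites are unconstrained. So on this event

$$Z_n\le n(D+\epsilon)+O(1)+3\sqrt\epsilon\,n+\sum_{k\le n}\big(\bar\rho(x_k)-\epsilon^{-1/2}\big)^+.$$

Apply the ergodic theorem to the last sum and let $\epsilon\downarrow0$. This completes the proof of (a).

### 4.3 Proof: The minimal distortion level

It remains to show that $\liminf_nL_n(D)\le R$ a.s. when $D=D_{\min}>0$ and $R:=\Lambda^*(D)<\infty$. We condition $Q$ on a slightly larger ball. A recurrence argument shows that many subintervals then meet the level $D$ exactly. If meeting it were too costly, the larger ball would have too little mass.

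*Step 1: a stationary limit.* By (4.2), there are $\delta_N\to0$, $\delta_N>0$, such that the events

$$\Omega_N:=\{L_N(D+\delta_N)\le R+\delta_N\}$$

have probability tending to one. We consider only $N$ with $P(\Omega_N)\ge1/2$ and $\delta_N\le1/2$.

For $x\in\Omega_N$, let $Q_N^x$ be $Q$ conditioned on $B(x_1^N,D+\delta_N)$. Let $W_N$ be the joint law under which $X\sim P(\cdot\mid\Omega_N)$ and $Y_1^N\sim Q_N^X$. For $N\ge2m$, let $W_{N,m}$ be the average of the $W_N$-laws of $(X_I,Y_I)$ over the intervals $I\subset[1,N]$ of length $m$.

Let $C_0,d_0$ be the constants of (2.2) for $\eta=1/2$, and put $K:=R+1+\log(1+C_0)$. For measurable $F\subset S^m\times T^m$, let $q_F(x_1^m)$ be the $Q$-probability of the section of $F$ at $x_1^m$. We claim that for every $s>0$,

$$W_{N,m}(F)\le\frac{4K(m+d_0)}s+2P\{q_F>e^{-s}\}.\tag{4.4}$$

To see this, fix $x\in\Omega_N$ and a residue class modulo $m+d_0$. Let $\nu$ count the intervals $I$ of this class with $(x_I,Y_I)\in F$ and $q_F(x_I)\le e^{-s}$. Expand $(1+e^{s/2})^\nu$ as a sum over subsets of the class, and apply (2.2) to each subset. This gives

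$$E_Qe^{s\nu/2}\le E_Q(1+e^{s/2})^\nu\le e^{N/2}(1+C_0)^N.$$

Since $Q_N^x\le e^{N(R+1/2)}Q$, Jensen's inequality bounds the $Q_N^x$-mean of $\nu$ by $2KN/s$. Sum over the classes and divide by $N-m+1\ge N/2$ to get the first term of (4.4). The intervals with $q_F>e^{-s}$ contribute at most the second term.

By Markov's inequality, $P\{q_F>e^{-s}\}\le e^s(P\times Q)(F)$. So (4.4) shows that, for each $m$, the measures $W_{N,m}$ have uniformly integrable densities with respect to $P\times Q$. By the Dunford–Pettis theorem and diagonalization, they converge setwise for every $m$ along one subsequence of $N$.

The first and last $m$-dimensional marginals of $W_{N,m+1}$ differ from $W_{N,m}$ by $O(1/N)$. The limits are therefore the marginals of a stationary law $W$ on $(S\times T)^{\mathbb N}$. Its source marginal is $P$, and it obeys (4.4).

*Step 2: recurrence.* Truncating $\rho$ shows that $E_W\rho(X_1,Y_1)\le D$. For $t<D$ we have $L_m(t)\to\infty$ a.s. Apply (4.4) with $F=\{Z_m\le mt\}$ and $s=Hm$, and let $m\to\infty$ and then $H\to\infty$. We get $W\{Z_m\le mt\}\to0$.

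The ergodic limit of $Z_m/m$ is thus at least $D$ and has mean at most $D$. So it equals $D$, $W$-a.s. By Lemma A.2,

$$Z_m\le mD\quad\text{for infinitely many }m,\qquad W\text{-a.s.}\tag{4.5}$$

Suppose, for a contradiction, that $P\{\liminf_mL_m(D)>R+\gamma\}>3\beta$ for some $\gamma,\beta>0$. Call an interval $I$ *marked* if $Z_I\le D|I|$ and $L_I(D)>R+\gamma$.

Given integers $m_0\ge d\ge1$, let $F_N$ be the event that $[1,N]$ contains $d$-separated marked intervals, each of length at least $m_0$, with total length at least $\beta N/2$. We show that, for every choice of $m_0$ and $d$,

$$\limsup_NW_N(F_N)\ge\beta.\tag{4.6}$$

By (4.5), there is an $m_1$ such that, with $W$-probability greater than $3\beta$, some $[1,m]$ with $m_0\le m\le m_1$ is marked. Count the sites that start a marked subinterval of $[1,N]$ of length at least $m_0$. By setwise convergence, this count has $W_N$-mean at least $2\beta N$ for large $N$ in our subsequence. It is therefore at least $\beta N$ with probability at least $\beta$. Greedy selection gives (4.6).

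*Step 3: marked intervals are too costly.* The concave function $\varphi(\lambda):=\lambda D+u(\lambda)$ has supremum $R$ on $(-\infty,0)$. It is nonincreasing. Otherwise, concavity would make $\varphi(\lambda)-\delta\lambda$ bounded above for some $\delta>0$, which would give $\Lambda^*(D-\delta)<\infty$. Hence $\varphi(\lambda)\to R$ as $\lambda\to-\infty$.

Put $\epsilon:=\gamma\beta/28$. Choose $\lambda<0$ such that $\varphi(2\lambda)\ge\varphi(\lambda)\ge R-\epsilon$ and $v:=R-\epsilon-\lambda D>0$. Then

$$u(\lambda)\ge v,\qquad\tfrac12\big(u(2\lambda)+R\big)\ge v.$$

Choose $\eta$ with $\eta(1+v+\gamma\beta)\le\epsilon$, and take $C,d$ from (2.2). Let $c$ serve in (4.1) for both $\lambda$ and $2\lambda$.

Fix $x$, and fix a family $I_1,\dots,I_k$ that could witness $F_N$ for this $x$. Delete these intervals, and $d$ sites on each side of each, from $[1,N]$. At most $k+1$ intervals $J_i$ remain. By the Cauchy–Schwarz inequality, the function $e^{\lambda Z_{I_j}}\mathbf 1\{Z_{I_j}\le D|I_j|\}$, integrated against the law of $Y_1^{|I_j|}$, has mean at most

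$$\exp\Big\{-\tfrac12\big(u_{I_j}(2\lambda)+(R+\gamma)|I_j|\big)\Big\}.$$

Let $\pi$ be the $Q$-probability that $Z_N\le N(D+\delta_N)$ and all the $I_j$ are marked. Chebyshev's inequality and (2.2) give

$$-\log\pi\ge\lambda N(D+\delta_N)-(2k+1)\log C-\eta N+(1-\eta)\Xi,$$

where

$$\Xi:=\sum_iu_{J_i}(\lambda)+\frac12\sum_j\big(u_{I_j}(2\lambda)+(R+\gamma)|I_j|\big).$$

By (4.1), for almost every $x$ and all large $N$, uniformly over the families,

$$\Xi\ge v(N-2dk)+\frac{\gamma\beta N}4-2\epsilon N-c(2k+1).$$

Now $\lambda D+v=R-\epsilon$ and $\gamma\beta/4=7\epsilon$. With $c':=\log C+c+vd$, it follows that

$$-\log\pi\ge N(R+3\epsilon)-c'(2k+1)-o(N).$$

We have $k\le N/m_0$, and a family is determined by its left and right endpoints. So there are at most $\big(\sum_{i\le N/m_0}\binom Ni\big)^2$ families. Choose $m_0\ge d$ so large that this number is at most $e^{\epsilon N}$ and that $2c'/m_0\le\epsilon$.

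Sum over the families and divide by the mass of the ball, which is at least $e^{-N(R+\delta_N)}$ on $\Omega_N$. For almost every $x$,

$$\mathbf 1_{\Omega_N}(x)\,Q_N^x(F_N)\le e^{-\epsilon N+o(N)}.$$

Bounded convergence gives $W_N(F_N)\to0$, which contradicts (4.6). □

## 5 Proof of Theorem 2.3

### 5.1 Proof: Sufficiency

Assume (i). Condition (2.2) holds with $d=1$ and $C=1+\varepsilon_1$. Applying (2.6) to the complement of $A'$ gives

$$Q(A\times T^g\times A')\ge Q(A)\,[Q(A')-\varepsilon_g].$$

Given $\eta$, choose $g$ with $\varepsilon_g^{1/g}\le\frac12e^{-2/\eta^2}$, and put $m:=\lceil g/\eta\rceil\le2g/\eta$. Then $\varepsilon_g\le\frac12e^{-m/\eta}$ and $e^{-\eta m}\le\frac12$, so (L2) holds. Theorem 2.1(c) gives (ii).

### 5.2 Proof: Necessity

If (i) fails, there is an $M\ge0$ with $\varepsilon_g\ge e^{-Mg}$ for all $g$. We construct $Q$ by limiting, at every scale, how often the letters $1$ and $2$ can occur together. The constraint is related to the bounded density shifts of Stanley [16] and to the two-phase subshifts of Pavlov [14]. The mixing estimate exchanges parts of two independent samples, a device used for Gibbs measures by van den Berg [2].

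**Construction.** Put $r:=e^{-M}/10$, and define $p$ by $2(4p)^{1/32}=r$. Let $n_j:=(j!)^2$, and set $b(0):=0$ and

$$b(\ell):=\ell/4+jn_j\qquad\text{for }n_j\le\ell<n_{j+1},\ j\ge1.$$

Let $N_i(y)$ count the letters $i$ in a word $y$ over $\{0,1,2\}$. Call $y$ *admissible* if every block $z$ of consecutive letters of $y$ satisfies

$$\min\{N_1(z),N_2(z)\}\le b(|z|).$$

Give $y$ the weight $w(y):=p^{N_1(y)+3N_2(y)}$. For a finite interval $J\subset\mathbb Z$, let $\mu_J$ be the law on admissible words indexed by $J$ that is proportional to $w$.

We need two properties. First, replacing letters by $0$ preserves admissibility. So for any set of sites $F$,

$$\mu_J(Y_i\ne0\text{ for all }i\in F\mid\text{the letters outside }F)\le(2p)^{|F|}.\tag{5.1}$$

Second, call a word *right-sparse* if at most a quarter of the letters in each prefix are nonzero. Define *left-sparse* in the same way with suffixes. Since $b(\ell+s)\ge b(\ell)+s/4$, the concatenation $yz$ of two admissible words is admissible whenever $z$ is right-sparse or $y$ is left-sparse.

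**Mixing.** Let $J$ and $J'$ be intervals with the same left endpoint, both containing $[0,g+1]$. Let $A$ depend on the sites $\le0$, and let $A'$ depend on the sites of $J$ beyond $g$. We claim that

$$(1-5r^{g+1})\,\mu_J(A\cap A')\le\mu_{J'}(A)\,\mu_J(A').\tag{5.2}$$

We may assume $\mu_J(A\cap A')>0$. Draw $y\sim\mu_J(\cdot\mid A\cap A')$ and, independently, $y'\sim\mu_{J'}$. Let $O$ be the set of sites in $[1,g]$ where $y$ or $y'$ is nonzero. Call the pair *good* if

- $|O|\le(g+1)/32$, and
- for every $j\ge1$, the word $y'$ has at most $(j+g)/32$ nonzero letters in each of $[g+1,g+j]$ and $[1-j,0]$.

By (5.1), a given set $F\subset[1,g]$ lies in $O$ with probability at most $(4p)^{|F|}$. A union bound shows that the pair fails to be good with probability at most

$$2^g(4p)^{(g+1)/32}+2\sum_{j\ge1}2^j(4p)^{(j+g)/32}\le5r^{g+1}.$$

Call $t\in\{0,\dots,g\}$ *central* if both $t+1$ and $g+1-t$ are at least $(g+1)/4$. More than $(g+1)/2$ values are central. Call $t$ *crowded* if some interval $(t,t+s]$ or $(t-s,t]$ contains more than $s/8$ points of $O$.

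To count the values crowded from the right, take the least such $t_1$, with witness $s_1$. Then take the least such $t_2\ge t_1+s_1$, and continue. The intervals $(t_i,t_i+s_i]$ are disjoint, so at most $\sum_is_i\le8|O|$ values are crowded from the right. The same holds on the left. A good pair therefore has at most $(g+1)/2$ crowded values. Let $t$ be its least central, uncrowded value.

The word $y'_{>t}$ is right-sparse. Indeed, $(t,t+s]$ contains at most $s/8$ nonzero letters of $y'$ within $[1,g]$. If $t+s=g+j$ with $j\ge1$, then $s\ge(j+g)/4$, so it contains at most $s/8$ further nonzero letters. Likewise, $y'_{\le t}$ is left-sparse.

Consequently, $y_{\le t}\,y'_{>t}$ is an admissible word on $J'$ that lies in $A$, and $y'_{\le t}\,y_{>t}$ is an admissible word on $J$ that lies in $A'$. This exchange preserves the product of the weights. It also preserves $O$, and hence $t$, so it is injective on good pairs. This proves (5.2).

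Take $A'$ to be the whole space in (5.2), and use it also with $J$ and $J'$ interchanged. It shows that moving the right endpoint of $J$, while keeping it more than $g$ sites from a cylinder event, changes the probability of that event by at most $5r^{g+1}$. By reflection, the same is true of the left endpoint. So $\mu_J$ converges as $J\uparrow\mathbb Z$, and the limit $Q$ is stationary.

Taking $J'=J$ in (5.2) and passing to the limit gives (2.6), because

$$(1-5r^{g+1})^{-1}\le1+10r^{g+1}\le1+e^{-Mg}.$$

**Word probabilities.** Inadmissible words have probability zero. For an admissible word $y$ of length $n$, we have

$$\tfrac14\,3^{-n}w(y)\le Q(y)\le w(y).\tag{5.3}$$

The upper bound follows by replacing $y$ with zeros. For the lower bound, split $J$ into $J_-$, $[1,n]$ and $J_+$. By (5.1), a $\mu_{J_+}$-word is right-sparse with probability at least $1-\sum_{j\ge1}2^j(2p)^{j/4}\ge1/2$. Similarly, a $\mu_{J_-}$-word is left-sparse with probability at least $1/2$. Any two such words extend $y$ admissibly. The normalizing constant of $\mu_J$ is at most $3^n$ times the product of those of $\mu_{J_-}$ and $\mu_{J_+}$. This gives (5.3).

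**Oscillation.** Let $\rho(x,y)=2-y$ and $D\in[1/3,2/3]$. The ball consists of the words with $N_1+2N_2\ge(2-D)n$, whatever the source.

First take $n=jn_j$ with $j$ large, and put $a:=\lfloor Dn\rfloor-2n_j$. The word $1^a0^{n_j}2^{n-a-n_j}$ lies in the ball. It is admissible, because a block containing both $1$ and $2$ has length $\ell\ge n_j$, and then $b(\ell)\ge n$. By (5.3),

$$\liminf_nL_n(D)\le(3-2D)\log(1/p)+\log3.$$

Next take $n=n_{j+1}-1$, so that $b(n)=(1/4+o(1))n$. Every word in the ball has $N_2\ge(1-D)n\ge n/3$. For large $j$, an admissible word in the ball must therefore have $N_1\le b(n)$. For such a word,

$$N_1+3N_2=\tfrac32(N_1+2N_2)-\tfrac12N_1\ge\big(3-2D+\tfrac1{24}-o(1)\big)n.$$

There are at most $3^n$ words, so (5.3) gives

$$\limsup_nL_n(D)\ge\big(3-2D+\tfrac1{24}\big)\log(1/p)-\log3.$$

Since $\log(1/p)\ge32\log20>48\log3$, the lim sup exceeds the lim inf. For the one-point family $\{Q\}$, epi-convergence is ordinary convergence, so (ii) fails. □

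## A Appendix

### A.1 Measurability

For fixed parameters, $u_n$ and $L_n$ are measurable in $x_1^n$ by Fubini's theorem. By (2.1), $u_n^V$ is an infimum over a countable dense subset of $V$, so it is measurable too. Each statement involving uncountably many $\theta$ or $D$ was deduced on a countable intersection of measurable events of probability one. Completeness of $P$ makes these statements events.

### A.2 A large deviations lemma

The next lemma is a variant of the Gärtner–Ellis theorem. A version for intervals of strict convexity is [11, Lemma 11]. We need it also at the endpoints of affine pieces.

**Lemma A.1.** *Let $\xi_n\ge0$ be random variables and let $a_n\to\infty$. Suppose that $-a_n^{-1}\log Ee^{\lambda\xi_n}\to u(\lambda)<\infty$ for every $\lambda<0$. Put*

$$R(t):=\sup_{\lambda<0}[\lambda t+u(\lambda)],\qquad K_n(t):=-a_n^{-1}\log\operatorname{Prob}\{\xi_n\le a_nt\}.$$

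*(a) If $\ell$ is affine with negative slope and $\ell\le\liminf_nK_n$, then $\ell\le R$.*

*(b) Suppose that $R(D)<\infty$ and that $D$ is not interior to an interval on which $R$ is finite, affine and strictly decreasing. Then $\limsup_nK_n(D')\le R(D)$ for all $D'>D$.*

*Proof.* (a) Write $\ell(t)=\lambda t+v$. For $h>0$ and $N\ge1$,

$$Ee^{\lambda\xi_n}\le\sum_{j=1}^Ne^{\lambda a_n(j-1)h}e^{-a_nK_n(jh)}+e^{\lambda a_nNh}.$$

Hence $u(\lambda)\ge\min\{v+\lambda h,-\lambda Nh\}$. Letting $N\to\infty$ and then $h\downarrow0$ gives $u(\lambda)\ge v$, so $R\ge\ell$.

(b) If $R$ is constant near $D$, replace $D$ by the least point at which $R$ takes that value. We may therefore assume that $R$ is not finite and affine on any neighborhood of $D$.

Suppose that $K_n(D')\ge R(D)+\gamma$ along a subsequence, for some $\gamma>0$. Along this subsequence, $\liminf_nK_n(t)\ge R(D)+\gamma$ for $t\le D'$. Also $\liminf_nK_n\ge R$ everywhere, by Chebyshev's inequality.

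If $R$ is finite somewhere to the left of $D$, choose $a<D$ with $R(a)\le R(D)+\gamma$, and let $\ell$ be the line through $(a,R(a))$ and $(D',R(D'))$. Otherwise put $a:=D$, and let $\ell$ be the line through $(D,R(D)+\gamma)$ and $(D',R(D'))$.

In both cases $\ell(D)>R(D)\ge\ell(D')$, so $\ell$ has negative slope. By convexity, $\ell\le R$ outside $[a,D']$. On $[a,D']$ we have $\ell\le R(D)+\gamma$. Part (a), applied along the subsequence, gives $\ell(D)\le R(D)$, a contradiction. □

### A.3 Recurrence

The following fact is classical; see Kesten [13]. Recurrence is also the tool used at $D_{\min}$ in [11]. We include a proof because the law $W$ in Section 4.3 need not be ergodic.

**Lemma A.2.** *Let $V_n$ be the partial sums of a stationary real sequence, and suppose that $V_n/n\to0$ a.s. Then a.s. $V_n\le0$ for infinitely many $n$.*

*Proof.* Suppose that $G:=\{V_n>0\text{ for all }n\ge m\}$ has positive probability for some $m$. By Poincaré recurrence, almost every point of $G$ returns to $G$ at some time $t\ge m$. Then $V_n>V_t>0$ for $n\ge t+m$, so $\inf_{n\ge m}V_n>0$. Hence $G':=\{V_n\ge\delta\text{ for all }n\ge m\}$ has positive probability for some $\delta>0$.

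By the ergodic theorem, almost every point of $G'$ returns to $G'$ with positive frequency. Thinning these returns gives times $0=t_0<t_1<\cdots$ with $t_{k+1}-t_k\ge m$ and $t_k=O(k)$. Then $V_{t_k}\ge k\delta$, which contradicts $V_n/n\to0$. □
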